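# A Short Proof of a Corrected Oracle Theorem for Semiparametric Penalized Quadratic Inference Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Longitudinal studies often record correlated discrete responses and far more covariates than subjects. For such data, Green, Lian, Yu and Zu fit a generalized partially linear single-index model by a penalized quadratic inference function and state an oracle theorem. Two examples show that the statement as printed is false. We prove a corrected form from two ingredients: one Lipschitz estimate and the least squares form of the quadratic inference function. The correction repairs the standardizing matrix, keeps a spline bias term that is negligible under undersmoothing, and specifies the moments in the criterion. These may be the moments of the important covariates, as in the original proof, those of the currently nonzero coefficients, or all moments when the subjects' scores are linearly independent. We also state regularity conditions on the design and the score covariance that the original proof leaves implicit. Our conditions on the dimensions and tuning parameters are implied by the original ones.

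*Keywords:* Longitudinal data; Oracle property; Quadratic inference function; SCAD; Single-index model.

## 1. Introduction

Repeated measurements on one subject are correlated, and for discrete responses their joint likelihood is seldom available. The quadratic inference function (QIF) of Qu et al. [12] exploits the correlation through moment conditions alone. When genetic markers are among the covariates, it must be combined with variable selection.

Lai et al. [8] and Ma et al. [9] study the QIF for partially linear single-index models of fixed dimension. Cho and Qu [2] and Wang et al. [15] let the dimension diverge, in generalized linear and additive models respectively. Zhang et al. [16] treat the fixed-dimensional single-index model by empirical likelihood with undersmoothed splines. Green et al. [6] allow both the index and the linear part to be ultra-high dimensional. Their main result, Theorem 3, asserts that the penalized QIF (PQIF) has a consistent, sparse and asymptotically normal local minimizer.

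Their proof first obtains a convergence rate from second-order expansions of each factor of the score. It then orthogonalizes the parametric part against the spline part, with two lemmas to control the projection. Finally, it expands the score and the inverse weight matrix in each unimportant direction.

Our proof replaces the expansions of the first stage by one Lipschitz estimate. A single comparison with a quadratic in all important parameters then gives the rate and the limit law together, without a preliminary consistency theorem or a projection. For sparsity we write the QIF as a least squares problem and freeze its coefficient vector, so the inverse weight matrix is never differentiated.

These devices are known. The least squares form is the quadratic case of generalized empirical likelihood in Newey and Smith [10], used in growing dimension by Donald et al. [3] and Chang et al. [1]. Comparison with a quadratic is classical [11] and also appears in [6]. Checking that the oracle estimator is a local minimizer follows Fan and Li [4] and Kim et al. [7].

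We do not prove the literal statement in [6], which Section 5 refutes. Section 4 lists each change to its hypotheses and conclusion.

## 2. Quadratic Inference Function for the Single-Index Model

### 2.1. Model

The subjects $i=1,\dots,n$ are i.i.d., with a law that may depend on $n$. Subject $i$ has a response $Y_i\in\mathbb R^T$, with $T$ fixed, and covariate matrices $X_i\in\mathbb R^{T\times p}$ and $Z_i\in\mathbb R^{T\times q}$, with columns $X_{i(j)}$ and $Z_{i(j)}$. The model is

$$Y_i=\mu(h_{0i})+\epsilon_i,\qquad h_{0i}=\eta(u_{0i})+Z_i\gamma_0,\qquad u_{0i}=X_i\beta_0, \tag{1}$$

where $\mu$ is the inverse link and scalar functions act componentwise. The index is normalized by $\beta_1=(1-\sum_{j\ge2}\beta_j^2)^{1/2}$. Exactly the first $p_s$ entries of $\beta_0$ and the first $q_s$ entries of $\gamma_0$ are nonzero. The corresponding covariates form $X_{(s)i}$ and $Z_{(s)i}$.

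The function $\eta$ is approximated by a spline $\eta_\theta=G^\top\theta$ with $H$ basis functions. For $u\in\mathbb R^T$, the matrix $G(u)$ has rows $G(u_t)^\top$. We split the free parameters into an important part

$$\alpha=(\theta,\zeta),\qquad \zeta=(\beta_2,\dots,\beta_{p_s},\gamma_1,\dots,\gamma_{q_s}),$$

and the remaining coefficients $z=(z_\beta,z_\gamma)$, whose true value is zero.

### 2.2. Quadratic Inference Function and Least Squares

Put $u_i=X_i\beta$, $h_i=\eta_\theta(u_i)+Z_i\gamma$ and $A_i=\operatorname{diag}\dot\mu(h_i)$. Let $V_i$ consist of selected columns of the Jacobian $\partial h_i/\partial(\alpha,z)$. Given a fixed number of symmetric matrices $M_1,\dots,M_m$, let $K_i$ stack the blocks $V_i^\top A_i^{1/2}M_\ell A_i^{-1/2}$, and set

$$g_i=K_i\{Y_i-\mu(h_i)\},\qquad \bar g=\frac1n\sum_i g_i,\qquad W_n=\frac1n\sum_i g_ig_i^\top. \tag{2}$$

The QIF is $Q_n=\bar g^\top W_n^{-1}\bar g$, with the Moore–Penrose inverse if $W_n$ is singular. Since $\bar g$ lies in the range of $W_n$, expanding the square gives

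$$Q_n=1-\min_v\frac1n\sum_i(1-v^\top g_i)^2, \tag{3}$$

with the minimum attained at $v=W_n^{-1}\bar g$. Hence selecting more columns cannot decrease $Q_n$. Also, $Q_n=1$ whenever $g_1,\dots,g_n$ are linearly independent.

## 3. Penalized Quadratic Inference Function in Ultra-high Dimension

The penalized criterion is

$$Q_n(\alpha,z)+\sum_{j\le p}q_{\lambda_p}(|\beta_j|)+\sum_{j\le q}q_{\lambda_q}(|\gamma_j|). \tag{4}$$

The SCAD penalty $q_\lambda(t)$ of [4] equals $\lambda t$ for $0\le t\le\lambda$ and is constant for $t\ge a_0\lambda$, with $a_0>2$ fixed. We distinguish three selections of columns.

- $Q^{\mathrm o}$ uses the columns of $\alpha$, at every point $(\alpha,z)$. This is the criterion analyzed in [6], whose Lemma 4 uses score bounds proved for these columns only.
- $Q^{\mathrm f}$ uses the spline columns and those of the currently nonzero coefficients, as in the focused method of moments of Fan and Liao [5]. It requires no knowledge of the true model.
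- $Q^{\mathrm a}$ uses all columns. This is the literal definition in [6].

## 4. Asymptotic Properties

Throughout, $c$ and $C$ are positive constants and $\|\cdot\|$ is the Euclidean or operator norm. Write

$$k=H+p_s+q_s,\qquad \kappa=(H^3+p_s+q_s)^{1/2},\qquad r=\sqrt{k/n}+H^{-d},$$

where $d\ge2$ is the smoothness of $\eta$. Let $J=\partial(\beta_1,\dots,\beta_{p_s})/\partial(\beta_2,\dots,\beta_{p_s})$ and

$$V_{0i}=\bigl(G(u_{0i}),\ \operatorname{diag}\{\dot\eta(u_{0i})\}X_{(s)i}J(\beta_0),\ Z_{(s)i}\bigr).$$

Form $A_{0i}$ and $K_{0i}$ from $h_{0i}$ and $V_{0i}$, and put

$$\Gamma=E[K_{0i}A_{0i}V_{0i}],\qquad W=E[K_{0i}\epsilon_i\epsilon_i^\top K_{0i}^\top],\qquad \Lambda=\Gamma^\top W^{-1}\Gamma .$$

Our first six conditions are (A1), (A2), (A4)–(A6) and (A9) of [6], in the form in which that paper uses them.

**(C1)** $\max_i\|X_{(s)i}\|=O_p(\sqrt{p_s})$ and $\max_i\|Z_{(s)i}\|=O_p(\sqrt{q_s})$.

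**(C2)** The true indices lie in an interval $\mathcal U$, on which $|\eta_{\theta_0}-\eta|+H^{-1}|\dot\eta_{\theta_0}-\dot\eta|\le CH^{-d}$ for some $\theta_0$. The basis is $C^1$ and piecewise $C^2$. Within distance $1/H$ of $\mathcal U$, we have $|\dot\eta_{\theta_0}|+|\ddot\eta_{\theta_0}|\le C$ and $\|G^{(j)}\|\le CH^{j+1/2}$ for $j=0,1,2$.

**(C3)** The eigenvalues of $n^{-1}\sum_iV_{0i}^\top V_{0i}$ lie in $[c,C]$ with probability tending to one.

**(C4)** Almost surely, $c\le\dot\mu\le C$ and $|\ddot\mu|\le C$ within distance $c$ of each entry of $h_{0i}$.

**(C5)** $M_1=I$ and $\|M_\ell\|\le C$.

**(C6)** $E[\exp(x^\top\epsilon_i)\mid X_i,Z_i]\le\exp(C\|x\|^2)$ for all $x$.

Condition (C2) holds for a $d$-Hölder function on a fixed interval and $\sqrt H$-scaled B-splines of order at least $\max(d,3)$ with quasi-uniform knots, the end pieces being extended [13]. The next two conditions are not listed in [6].

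**(C7)** (a) $\lambda_{\min}(W)\ge c$. (b) $\beta_{01}\ge c$. (c) $\|n^{-1}\sum_iX_{(s)i}^\top X_{(s)i}\|=O_p(1)$. (d) $E\|X_{(s)i}\|^4+E\|Z_{(s)i}\|^4=O(k^2)$.

**(C8)** $\max_{j>p_s}n^{-1}\sum_i\|X_{i(j)}\|^2$ and $\max_{j>q_s}n^{-1}\sum_i\|Z_{i(j)}\|^2$ are $O_p(1)$.

Lemma 1 of [6] uses (a)–(c) in bounding the inverse weight matrix, $J$, and the change in the spline basis. Part (d) justifies replacing averages by expectations, as their Lemma 2 does, and is automatic if (C1) holds almost surely. Condition (C8) replaces the unstated bounds behind Bernstein's inequality in their Lemma 4, and holds for standardized covariates. We do not use their (A7) or (A8).

Let $\alpha_0=(\theta_0,\zeta_0)$ and $\delta_i=(\eta-\eta_{\theta_0})(u_{0i})$. With subscripts denoting blocks, define

$$\Sigma=\{(\Lambda^{-1})_{\zeta\zeta}\}^{-1},\qquad b_n=\bigl(\Lambda^{-1}\Gamma^\top W^{-1}E[K_{0i}A_{0i}\delta_i]\bigr)_\zeta .$$

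**Theorem 1.** *(Rate and normality of the oracle estimator.) Assume (C1)–(C7) and $n\kappa r^3\to0$. There is an $\hat\alpha=(\hat\theta,\hat\zeta)$ that, with probability tending to one, locally minimizes $Q^{\mathrm o}(\cdot,0)$. It satisfies $\|\hat\alpha-\alpha_0\|=O_p(r)$ and, for any sequence of unit vectors $a$,*

$$\sqrt n\,a^\top\Sigma^{1/2}(\hat\zeta-\zeta_0-b_n)\xrightarrow{d}N(0,1). \tag{5}$$

*The eigenvalues of $\Sigma$ lie in $[c,C]$ for large $n$, and $\|b_n\|=O(H^{-d})$.*

**Theorem 2.** *(Oracle property of the PQIF estimator.) Assume in addition (C8) and*

$$\Bigl(1+\sqrt{H^3\log p/n}\Bigr)r\ll\lambda_p\ll\min_{j\le p_s}|\beta_{0j}|,\qquad r\ll\lambda_q\ll\min_{j\le q_s}|\gamma_{0j}|. \tag{6}$$

*With probability tending to one, $(\hat\alpha,0)$ is a local minimizer of (4) in the full parameter space, for both $Q^{\mathrm o}$ and $Q^{\mathrm f}$. The same holds for $Q^{\mathrm a}$ if its $n$ scores at $(\hat\alpha,0)$ are linearly independent with probability tending to one. In each case, therefore, (4) has an $r$-consistent local minimizer that satisfies (5) and sets every unimportant coefficient to zero.*

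The growth and tuning conditions of Theorem 3 in [6] imply ours, since $\kappa^2\le H^3+H^2p_s+q_s$ and $k\ge1$. The conclusion differs in three respects.

*Standardization.* By block inversion, $\Sigma$ is the population version of the matrix $S_{0n}^\top W_{0n}^{-1}S_{0n}$ in Section 9.2 of [6]. It is an information matrix, so the printed exponent $-1/2$ must be $1/2$. We use this matrix from their proof instead of the formula in their statement, which uses a different projection and writes $E[F^\top RF]$ for $W=E[F^\top A_0^{-1/2}RA_0^{-1/2}F]$.

*Moments.* Example 2 shows that $Q^{\mathrm a}$ needs some proviso. Ours is a natural one in ultra-high dimension. Suppose that $n$ unimportant linear covariates have a joint density given all other variables, and that no residual vector vanishes, as in logistic regression. Then the corresponding $n\times n$ block of scores for $M_1$ has a conditional density, so it is almost surely nonsingular.

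*Centering.* The term $b_n$ can be deleted from (5) for all $a$ exactly when $\sqrt n\|b_n\|\to0$, for instance when $nH^{-2d}\to0$. Section 9.2 of [6] omits $\delta_i$, and Example 1 shows that its hypotheses do not permit this.

A smoothness condition in the spirit of (A7) removes the need to undersmooth. Partition a vector $v$ of the same length as $K_{0i}\epsilon_i$ into blocks $v_\ell=(v_\ell^\theta,v_\ell^\beta,v_\ell^\gamma)$, $\ell\le m$.

**Proposition 1.** *(Size of the bias.) In Theorem 1, let $G$ be the scaled B-spline basis with quasi-uniform knots on a fixed interval $\mathcal U$. Suppose that for each unit $v$ there are $C$-Lipschitz functions $f_0,\dots,f_m$ such that*

$$E[v^\top K_{0i}A_{0i}\varphi(u_{0i})]=\int_{\mathcal U}\Bigl(f_0+\sum_\ell f_\ell\,G^\top v_\ell^\theta\Bigr)\varphi \tag{7}$$

*for all bounded measurable $\varphi$. Then $\|b_n\|=O(H^{-d-1})$, which is $o(n^{-1/2})$ when $H\asymp n^{1/(2d+1)}$.*

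The form (7) arises by conditioning on each index $u_{0it}$ and multiplying by its density. For $\ell\ge1$, $f_\ell$ collects the spline terms from the diagonal of $M_\ell$.

## 5. Two Examples

Both examples use the identity link, $m=p=1$, independent uniform $X_{it}$ on $[0,1]$, and independent random signs $S_{it}$. The errors are standard normal and independent of the covariates. We take $d=4$, cubic splines on $N\asymp n^{4/41}$ equal intervals, and $\lambda_p=\lambda_q=n^{-1/4}$. Then $n\kappa r^3\asymp n^{-1/41}$ and $\sqrt k\,r\asymp n^{-14/41}$, so the growth and tuning conditions of [6] hold.

The conclusions apply to every $r$-consistent local minimizer with $z=0$. At such a point the penalty is locally constant in $\alpha$, so differentiating (3) gives

$$\Bigl\{\frac1n\sum_i(1-v^\top g_i)V_{0i}^\top V_i\Bigr\}v=0,\qquad v=W_n^{-1}\bar g .$$

Form $\Gamma$, $W$ and the vector $\xi$ of Section 7.1 from the selected moments. Lemmas 1 and 2 below, applied with all selected columns counted as important, show that the matrix in braces is $\Gamma^\top+O_p(\kappa r)$ and that $v=W^{-1}\{\xi-\Gamma(\alpha-\alpha_0)\}+O_p(\kappa r^2)$. Hence $\alpha-\alpha_0=\Lambda^{-1}\Gamma^\top W^{-1}\xi+o_p(n^{-1/2})$.

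**Example 1 (bias and exponent).** Let $T=q=1$, $\gamma_0=1$ and $\eta(x)=x^4$. Let $P$ be the Legendre polynomial of degree four on $[0,1]$, and put

$$f(x)=N^{-1}P(Nx-\lfloor Nx\rfloor),\qquad Z=2S+f(X).$$

The function $f$ is Lipschitz uniformly in $n$ and orthogonal to all the splines. The projection of $Z$ in (A7) of [6] equals $f+8f/(4+f^2+\omega EZ^2)$, where $\omega=G^\top(EGG^\top)^{-1}G$. It is uniformly Lipschitz because $\omega\asymp N$ and $|\dot\omega|\le CN^2$. Thus (A1)–(A9) of [6] hold, as do (C1)–(C8). Yet

$$b_n=\frac{\int f\eta}{EZ^2}=\frac{N^{-5}}{EZ^2}\int_0^1P(y)y^4\,dy,\qquad \sqrt n\,|b_n|\asymp n^{1/82}\to\infty .$$

If instead $f=0$, then $b_n=0$ and both definitions give $\Sigma=4$. The statistic printed in [6] then has limiting variance $1/16$.

**Example 2 (all moments).** Let $T=q=2$, $\eta=0$ and $\gamma_0=(1,0)$, with jointly normal errors of correlation $1/2$. Take $Z_{i(1)}=(S_{i1},S_{i2})^\top$ and $Z_{i(2)}=(S_{i2},S_{i1})^\top$. The projections in (A7) vanish by symmetry, all assumptions hold, and both definitions give $\Sigma=2$.

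The two $Z$-moments are uncorrelated with the spline moments. Their covariance is $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and their expected derivative in $\gamma_1$ is $-(2,0)^\top$. Under $Q^{\mathrm a}$, the limiting variance of $\sqrt n(\hat\gamma_1-1)$ is therefore $3/8$, which is neither $\Sigma^{-1}$ nor $\Sigma$. Repeating the second covariate makes $q$ exponentially large without changing $Q^{\mathrm a}(\cdot,0)$.

## 6. Conclusion

Under (C1)–(C8) and the stated rates, the corrected oracle theorem follows from a Lipschitz estimate, a quadratic approximation and a one-sided bound from (3). Like the result in [6], it concerns the existence of a local minimizer. This limitation matters most for $Q^{\mathrm a}$, which is locally constant when the scores are linearly independent.

## 7. Technical Proofs

Section 7.1 proves Theorem 1 and Section 7.2 proves Theorem 2. Section 7.3 proves Proposition 1, which neither theorem needs.

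Since $k\le nr^2$, the growth condition gives $k\kappa r\to0$. We use this through

$$H^{5/2}r\to0,\qquad H^{3/2}\sqrt k\,r\to0,\qquad \max\bigl(k/\sqrt n,\ \sqrt k\,r,\ H^{1-d}\bigr)\le\kappa r\to0. \tag{8}$$

Fix $L$ and let $\mathcal B=\{\alpha:\|\alpha-\alpha_0\|\le Lr\}$. We write $x\lesssim y$ if, with probability tending to one, $x\le C_ny$ for a factor $C_n=O_p(1)$ that is uniform in $i$, in the parameter values, and in any other vectors involved.

Put $w_i=1+\|\epsilon_i\|$. By (C6), each conditional moment of $w_i$ is bounded. For matrices or column vectors $D=(D_i)_{i\le n}$, define

$$\|D\|_n^2=\sup_{\|x\|=1}\frac1n\sum_iw_i^4\|D_ix\|^2 .$$

The Cauchy–Schwarz inequality gives $\|n^{-1}\sum_iD_i^\top D_i'\|\le\|D\|_n\|D'\|_n$. We also use two standard facts.

*Chebyshev's inequality.* An average of $n$ i.i.d. matrices whose Frobenius norms have second moment $O(k^2)$ is within $O_p(k/\sqrt n)$ of its mean.

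*Dudley's inequality* [14, Section 8.1 and Corollary 4.2.13]. Let $U_x$ be a continuous process indexed by a subset of a ball of radius 2 in $\mathbb R^\nu$. If $E\exp\{t(U_x-U_y)\}\le\exp(t^2\sigma^2\|x-y\|^2)$ for all $t,x,y$, then $E\sup_{x,y}|U_x-U_y|\le C\sigma\sqrt\nu$.

### 7.1. Proof of Rate and Normality for the Oracle Estimator

Here $z=0$ and we use the columns of $\alpha$. By (C2) and (C7), $E\|V_{0i}\|^4=O(k^2)$. Chebyshev's inequality therefore transfers (C3) to $E[V_{0i}^\top V_{0i}]$ for large $n$. Consequently $\Gamma$ and $W$ are bounded, and $\|E[K_{0i}A_{0i}\delta_i]\|\le CH^{-d}$.

The first block of $\Gamma$ is $E[V_{0i}^\top A_{0i}V_{0i}]\succeq cI$. With (C7a), this puts the eigenvalues of $\Lambda$, and hence of $\Sigma$, in $[c,C]$. The bound on $b_n$ follows.

Write $\Delta=\alpha-\alpha_0$ and

$$\xi=\frac1n\sum_iK_{0i}\epsilon_i+E[K_{0i}A_{0i}\delta_i],\qquad \tilde Q(\alpha)=(\xi-\Gamma\Delta)^\top W^{-1}(\xi-\Gamma\Delta).$$

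Since $\operatorname{tr}W\le Ck$, we have $\|\xi\|=O_p(r)$. Lemma 2 below shows that $W_n$ is invertible on $\mathcal B$ with probability tending to one, and that

$$\sup_{\mathcal B}|Q^{\mathrm o}(\alpha,0)-\tilde Q(\alpha)|=O_p(\kappa r^3)=o_p(1/n). \tag{9}$$

The quadratic $\tilde Q$ has Hessian $2\Lambda$ and minimizer $\tilde\alpha=\alpha_0+\Lambda^{-1}\Gamma^\top W^{-1}\xi$. Let $\hat\alpha$ minimize $Q^{\mathrm o}(\cdot,0)$ over the closed ball of radius $n^{-1/2}$ about $\tilde\alpha$. For large $L$, this ball lies in $\mathcal B$ with probability arbitrarily close to one. Thus (9) gives

$$c\|\hat\alpha-\tilde\alpha\|^2\le\tilde Q(\hat\alpha)-\tilde Q(\tilde\alpha)=o_p(1/n).$$

So $\hat\alpha$ is $r$-consistent. With probability tending to one it is interior to the ball, and hence a local minimizer. Moreover,

$$\sqrt n\,a^\top\Sigma^{1/2}(\hat\zeta-\zeta_0-b_n)=\frac1{\sqrt n}\sum_iv^\top K_{0i}\epsilon_i+o_p(1),\qquad v=W^{-1}\Gamma\Lambda^{-1}\binom{0}{\Sigma^{1/2}a}.$$

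The summands are i.i.d., with mean zero, variance $v^\top Wv=1$ and fourth moment $O(k^2)=o(n)$. Lyapunov's theorem gives (5). □

**Lemma 1.** *Let $B$ be a $T\times T$ matrix function that is bounded and Lipschitz, with constant $C$, within distance $c$ of each $h_{0i}$. Put $D_i(\alpha)=B(h_i)V_i$ and $D_{0i}=B(h_{0i})V_{0i}$. For $\alpha,\alpha'\in\mathcal B$,*

$$\|X_{(s)}\|_n+\|D_0\|_n+\|D(\alpha)\|_n\lesssim1,\qquad \|D(\alpha)-D(\alpha')\|_n\lesssim\kappa\|\alpha-\alpha'\|,\qquad \|D(\alpha)-D_0\|_n\lesssim\kappa r.$$

*In particular, these bounds hold for $V_i$, for $A_iV_i$ and, block by block, for $K_i^\top$.*

**Proof of Lemma 1.** In $n^{-1}\sum_iw_i^4V_{0i}^\top V_{0i}$, replace $w_i^4$ by its bounded conditional mean. By Chebyshev's inequality this costs $O_p(k/\sqrt n)$, so (C3) gives $\|V_0\|_n\lesssim1$. Likewise (C7) gives $\|X_{(s)}\|_n\lesssim1$.

By (C7b), $J$ is bounded and Lipschitz on $\mathcal B$. Hence $\|u_i-u_{0i}\|\lesssim\sqrt k\,r=o(1/H)$, and (C2) applies at all indices that occur. Together with (C1) and (8), it gives

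$$|\dot\eta_\theta|+|\ddot\eta_\theta|\lesssim1,\qquad \|V_i\|\lesssim\sqrt k,\qquad \|h_i-h_{0i}\|\lesssim\sqrt k\,r. \tag{10}$$

For a unit vector $x=(x^\theta,x^\beta,x^\gamma)$,

$$V_ix=G(u_i)x^\theta+\operatorname{diag}\{\dot\eta_\theta(u_i)\}X_{(s)i}Jx^\beta+Z_{(s)i}x^\gamma. \tag{11}$$

With primes marking values at $\alpha'$, it follows that

$$\|(V_i-V_i')x\|\lesssim H^{3/2}\|X_i(\beta-\beta')\|+(H^{3/2}+\sqrt{p_s})\|\alpha-\alpha'\|\,\|X_{(s)i}Jx^\beta\|+\|X_{(s)i}(J-J')x^\beta\|.$$

Each term has the form $\|X_{(s)i}y\|$, with $y$ free of $i$ and $\|y\|\lesssim\kappa\|\alpha-\alpha'\|$. Thus $\|V-V'\|_n\lesssim\kappa\|\alpha-\alpha'\|$. Also $\|V(\alpha_0)-V_0\|_n\lesssim H^{1-d}\le\kappa r$. This settles the case $B=I$.

In general, write $D_i-D_i'=B(h_i)(V_i-V_i')+\{B(h_i)-B(h_i')\}V_i'$ and note that $\|h_i-h_i'\|\lesssim\sqrt k\|\alpha-\alpha'\|$ by (10). The same decomposition and (10) handle $D_i-D_{0i}$. □

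**Lemma 2.** *On $\mathcal B$, we have $\|\bar g-(\xi-\Gamma\Delta)\|\lesssim\kappa r^2$ and $\|W_n-W\|\lesssim\kappa r$.*

**Proof of Lemma 2.** Put $e_i=\mu(h_i)-\mu(h_{0i})$, so that

$$g_i=K_{0i}\epsilon_i+(K_i-K_{0i})\epsilon_i-K_ie_i. \tag{12}$$

At $\alpha_0$ we have $e_i=-A_{0i}\delta_i+O(H^{-2d})$, and the Jacobian of $e_i$ is $A_iV_i$. Integrating from $\alpha_0$ to $\alpha$ and applying Lemma 1 gives $\|e-A_0(V_0\Delta-\delta)\|_n\lesssim\kappa r^2$ and $\|e\|_n\lesssim r$. By the Cauchy–Schwarz and Chebyshev inequalities, uniformly on $\mathcal B$,

$$\frac1n\sum_iK_ie_i=\frac1n\sum_iK_{0i}A_{0i}(V_{0i}\Delta-\delta_i)+O_p(\kappa r^2)=\Gamma\Delta-E[K_{0i}A_{0i}\delta_i]+O_p(\kappa r^2).$$

For the middle term of (12), condition on the covariates and consider

$$U_x=\frac1n\sum_iv^\top\{K_i(\alpha)-K_{0i}\}\epsilon_i,\qquad x=\bigl(v,\Delta/(Lr)\bigr),\quad \|v\|\le1,\quad \alpha\in\mathcal B.$$

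The coefficient of $\epsilon_i$ in $n(U_x-U_{x'})$ is $(v-v')^\top(K_i-K_{0i})+v'^\top(K_i-K_i')$. By Lemma 1, its root mean square over $i$ is $\lesssim\kappa r\|x-x'\|$. By (C6), Dudley's inequality therefore applies with $\nu\le(m+1)k$ and a covariate-dependent $\sigma=O_p(\kappa r/\sqrt n)$. Since $U_x=0$ at $v=0$, we get $\sup|U_x|=O_p(\kappa r\sqrt{k/n})=O_p(\kappa r^2)$. This proves the first claim.

For unit $v$, (10) and (12) give

$$|v^\top g_i-v^\top K_{0i}\epsilon_i|\lesssim w_i\|(K_i-K_{0i})^\top v\|+\sqrt k\,r\|K_i^\top v\|.$$

By Lemma 1, the right side has root mean square $\lesssim\kappa r$. Chebyshev's inequality gives $n^{-1}\sum_i(v^\top K_{0i}\epsilon_i)^2=v^\top Wv+O_p(k/\sqrt n)$, uniformly in $v$. As $W$ is bounded, $|v^\top(W_n-W)v|\lesssim\kappa r$. □

### 7.2. Proof of the Oracle Property in Ultra-high Dimension

By (6) and $r$-consistency, with probability tending to one every important coefficient at $(\hat\alpha,0)$, including $\hat\beta_1$, lies strictly inside the flat region of its penalty. Near this point the total penalty is then a constant plus $\lambda_p\|z_\beta\|_1+\lambda_q\|z_\gamma\|_1$. Lemma 3 below, (6) and Theorem 1 give, in a small enough neighborhood,

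$$Q^{\mathrm o}(\alpha,z)+\lambda_p\|z_\beta\|_1+\lambda_q\|z_\gamma\|_1\ \ge\ Q^{\mathrm o}(\alpha,0)\ \ge\ Q^{\mathrm o}(\hat\alpha,0).$$

This is the claim for $Q^{\mathrm o}$. In the same neighborhood, (3) gives $Q^{\mathrm f}\ge Q^{\mathrm o}$ with equality at $(\hat\alpha,0)$, which proves the claim for $Q^{\mathrm f}$.

Finally, linear independence persists under small perturbations. Under the stated proviso, $Q^{\mathrm a}=1$ near $(\hat\alpha,0)$, and the penalty has a local minimum at that point. □

**Lemma 3.** *For all $\alpha\in\mathcal B$ and all $z$ in a neighborhood of zero that depends only on the sample,*

$$Q^{\mathrm o}(\alpha,0)-Q^{\mathrm o}(\alpha,z)\lesssim r\|z\|_1+r\sqrt{H^3\log p/n}\,\|z_\beta\|_1 .$$

**Proof of Lemma 3.** In this proof, $O(\|z\|^2)$ refers to $z\to0$ with the sample fixed, uniformly on $\mathcal B$. Such terms are at most $r\|z\|_1$ in a small enough neighborhood. Quantities without an argument are evaluated at $(\alpha,0)$.

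Freeze $v=W_n^{-1}\bar g$, which has $\|v\|\lesssim r$ by Lemma 2. Put $\phi_i(z)=v^\top g_i(\alpha,z)$, so that

$$\phi_i=\sum_\ell(V_iv_\ell)^\top\rho_{i\ell},\qquad \rho_{i\ell}=A_i^{1/2}M_\ell A_i^{-1/2}\{Y_i-\mu(h_i)\}.$$

As a function of $h_i$, the vector $\rho_{i\ell}$ is bounded and Lipschitz with constant $Cw_i$. By (10), $|\phi_i|\lesssim\sqrt k\,r\,w_i$. In (3), the vector $v$ is optimal at $(\alpha,0)$ and admissible at $(\alpha,z)$. Hence

$$Q^{\mathrm o}(\alpha,0)-Q^{\mathrm o}(\alpha,z)\le-\frac2n\sum_i(1-\phi_i)\{\phi_i(z)-\phi_i\}+O(\|z\|^2). \tag{13}$$

Let $x_i=\sum_{j>p_s}X_{i(j)}\beta_j$ and $y_i=\sum_{j>q_s}Z_{i(j)}\gamma_j$. By (C8), their root mean squares are $\lesssim\|z_\beta\|_1$ and $\lesssim\|z_\gamma\|_1$. Passing from $0$ to $z$ changes $\beta_1$ and $J$ by $O(\|z\|^2)$, and $u_i$ by $x_i+O(\|z\|^2)$. Thus (10) and (11) give

$$\phi_i(z)-\phi_i=\sum_\ell(v_\ell^\theta)^\top\dot G(u_i)^\top\operatorname{diag}(x_i)\rho_{i\ell}+R_i+O(\|z\|^2), \tag{14}$$

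$$|R_i|\lesssim w_i(\|x_i\|+\|y_i\|)\sum_\ell\bigl(\|V_iv_\ell\|+\|X_{(s)i}Jv_\ell^\beta\|\bigr).$$

Since $|1-\phi_i|\lesssim w_i$, the Cauchy–Schwarz inequality and Lemma 1 bound the contribution of the $R_i$ to (13) by $\lesssim r\|z\|_1$.

In the contribution of the sum in (14), replace $(1-\phi_i)\rho_{i\ell}$ by $\rho_{0i\ell}=A_{0i}^{1/2}M_\ell A_{0i}^{-1/2}\epsilon_i$, and then $\dot G(u_i)$ by $\dot G(u_{0i})$. The two differences have norms $\lesssim\sqrt k\,r\,w_i^2$ and $\lesssim H^{5/2}\|X_i(\beta-\beta_0)\|$. By the Cauchy–Schwarz inequality and (8), the total cost is

$$\lesssim r\bigl(H^{3/2}\sqrt k\,r+H^{5/2}r\bigr)\|z_\beta\|_1\lesssim r\|z\|_1 .$$

What remains of (13) is $-2\sum_{j>p_s}\beta_j\sum_\ell(v_\ell^\theta)^\top\tau_{j\ell}$, where

$$\tau_{j\ell}=\frac1n\sum_i\dot G(u_{0i})^\top\operatorname{diag}(X_{i(j)})\rho_{0i\ell}\in\mathbb R^H.$$

Given the covariates, the coordinates of $\tau_{j\ell}$ are sub-Gaussian. By (C2) and (C8), their variance proxies sum to $\lesssim H^3/n$, uniformly in $j$. A union bound over the at most $mpH$ standardized coordinates gives

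$$\max_{j,\ell}\|\tau_{j\ell}\|\lesssim\sqrt{H^3\log(pH)/n}\le\sqrt{H^3\log p/n}+\kappa r.$$

Since $\|v\|\lesssim r$ and $\kappa r\to0$, the lemma follows. □

### 7.3. Proof of the Bias Bound

For a unit vector $a$, take $v=W^{-1}\Gamma\Lambda^{-1}\binom0a$, whose norm is bounded. Let $\psi$ be the function in parentheses in (7), scaled to this $v$. Since $v^\top\Gamma=(0,a^\top)$, the function $\psi$ is orthogonal in $L^2(\mathcal U)$ to every spline. Also $a^\top b_n=\int\psi\,(\eta-\eta_{\theta_0})$.

Choose a point $t_j$ in the support of each basis function $G_j$. For a $C$-Lipschitz $f$,

$$\Bigl|f\sum_jx_jG_j-\sum_jf(t_j)x_jG_j\Bigr|\le\frac CH\sum_j|x_j|G_j,$$

and the right side has $L^2$ norm at most $C\|x\|/H$. The constant 1 is a spline with $\|x\|=1$, so this bound also covers $f_0$. Thus $\psi$ lies within $C/H$ of a space to which it is orthogonal. It follows that $\|\psi\|_{L^2}\le C/H$ and $|a^\top b_n|\le CH^{-d-1}$. □
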